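# Sharp Guarantees for Retraining under Strategic Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several services learn from one pool of users, each sees only the users who choose it. Shekhtman and Dean (2024) showed that if $n$ users seek positive classifications from $m$ services, the data are realizable, and the services retrain with memory, then the system reaches zero loss within $nm$ steps. We strengthen this theorem in two directions. First, under the same assumptions, the worst-case convergence time is $\frac27nm\pm O(n+m)$. Second, we remove realizability. Suppose that losses and usages are bounded by one and some classifier has average loss $\varepsilon$. With memory parameter $p$, the long-run loss per user is then at most the solution $r$ of $r\log(1+\frac{r}{p\varepsilon})=m\log(1+\frac1p)$. This rate is attained up to a factor $1-o(1)$ as $\varepsilon\to0$. Both lower bounds hold for linear classifiers.

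## 1 INTRODUCTION

A deployed classifier is often retrained on the people it has attracted. When several providers serve one population, the data available to each depend on the models of all the others.

Consider lenders who automate their decisions. An applicant who will default goes to a lender who approves them. That lender learns from the mistake, but the applicant can move to a competitor, and the corrected model may admit someone new. One would like to know how long this can continue, and what it costs when no model is perfect.

Shekhtman and Dean (2024) formalized this interaction as *strategic usage*. Their main theorem states that, on realizable data, retraining with memory reaches zero loss in finite time and stays there. Their proof gives the bound $nm$, while their examples take $n$ steps with one service and $m$ steps with one user. This leaves open whether the true dependence is additive or multiplicative. They name the non-realizable setting as a direction for future work.

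In this work, we address both questions without changing the dynamics. The worst-case convergence time $T(n,m)$ satisfies
$$2\lfloor m/7\rfloor(n-2)\;\le\;T(n,m)\;\le\;\tfrac27nm+6n+10m .$$
Without realizability, the total loss over $T$ steps is at most $nm+n(T+2p)r$, with $r$ as in the abstract, and the rate $r$ is asymptotically optimal. The case $\varepsilon=0$ of this second result recovers the original theorem.

Section 2 reviews related work and Section 3 recalls the model. Section 4 states our results, beginning with the lower bounds, and Section 5 discusses what remains open. Complete proofs are in the appendix.

## 2 RELATED WORK

**Usage Choices.** The model, the zero-loss criterion, and the observation that a service never errs twice on one user are due to Shekhtman and Dean (2024). We know of no later improvement of their bound. Dean et al. (2022), Su and Dean (2024), and Narang et al. (2026) study users who prefer accurate services. The last two works prove asymptotic convergence of gradient dynamics to stationary points of the total loss. Total loss is not a potential in our setting, since negative users seek out the services that misclassify them.

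**Retraining and Online Learning.** Repeated retraining is central to performative prediction (Perdomo et al., 2020). Farina and Perdomo (2026) view it as follow-the-leader and derive stability of randomized models from regret bounds. Follow-the-leader has no sublinear regret guarantee for the losses allowed here.

Our non-realizable analysis instead bounds loss on new data by loss on past data, as in Russo and Van Roy (2013) and Block et al. (2024). Lemma 6 is a scalar relative of the discounted elliptical potential lemma of Russac et al. (2019), with the potential modified to give the sharp rate. Proposition 5 adapts the norm-growth argument of Li and Long (2002).

**Scheduling.** The realizable dynamics resemble a unit-time job shop, with services as jobs and users as machines. The bound $nm$ corresponds to the elementary congestion-times-dilation bound for greedy schedules, whereas optimal schedules have length $O(n+m)$ (Leighton et al., 1994). Our problem concerns the slowest greedy schedule when a machine may also serve several jobs at once. We are not aware of an earlier determination of its length.

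## 3 PROBLEM SETTING

There are $n$ users with features $x_i$ and labels $y_i\in\{\pm1\}$. At time $t=0,1,\dots$, each of $m$ services deploys a classifier $h_j^t\in\mathcal H$. The initial classifiers are arbitrary.

### 3.1 Strategic Users

Given a utility $u$ and a power $q>1$, user $i$ chooses usages $A^t_{ij}\ge0$ to maximize
$$\sum_j A_{ij}\,u(x_i,h^t_j)-\frac1q\Big(\sum_jA_{ij}\Big)^q .$$
Let $u^*=\max_ju(x_i,h_j^t)$. If $u^*\le0$, the user uses no service. Otherwise, the user divides a total usage of $(u^*)^{1/(q-1)}$ arbitrarily among the services offering $u^*$.

### 3.2 Learning Updates for Services

Write $\ell_i(h)=\ell(h,x_i,y_i)\ge0$ for the loss. Fix a memory parameter $p>0$, and set $\rho=p/(1+p)$ and $\lambda=\log(1+1/p)$. The memory is $M^t=(A^t+pM^{t-1})/(1+p)$ with $M^{-1}=0$. (Setting $M^0=0$ instead shifts time by one step.) Thus
$$pM^{t-1}=\sum_{s<t}\rho^{t-s}A^s. \tag{1}$$
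Each service retrains by choosing
$$h_j^{t+1}\in\operatorname*{argmin}_{h\in\mathcal H}\sum_iM^t_{ij}\,\ell_i(h). \tag{2}$$

### 3.3 Interaction Dynamics

Users and services update alternately. We invoke the following assumptions only where stated.

**Assumption 1 (Realizability).** Some $h\in\mathcal H$ has $\ell_i(h)=0$ for all $i$.

**Assumption 2 (Compatibility).** (i) If $y_i=-1$ and $u(x_i,h)>0$, then $\ell_i(h)>0$. (ii) If $y_i=+1$, $\ell_i(h)=0$ and $u(x_i,h')\ge u(x_i,h)$, then $\ell_i(h')=0$.

**Assumption 3 (Stickiness).** For $t\ge1$, if $\sum_iM_{ij}^t\ell_i(h_j^t)=0$, then $h_j^{t+1}=h_j^t$.

All three follow from the assumptions of Shekhtman and Dean. In particular, Assumption 2 weakens their requirement that the loss be strictly monotone in the utility and positive at zero utility.

**Example 1.** Let $h_\theta(x)=+1$ if $\theta^\top x>0$, and $h_\theta(x)=-1$ otherwise. Let $u(x,h)=h(x)$, and let $\ell=(1-yh(x))/2$ be the 0-1 loss. Every accepted user has total usage one. This example also meets the original, stronger conditions on loss and utility.

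## 4 THEORETICAL RESULTS

**Definition 1.** An *error* is a triple $(t,i,j)$ with $A^t_{ij}\ell_i(h_j^t)>0$. The state at time $t$ is *zero-loss* if there is no error at time $t$ and no service offers positive utility to a negative user. The *convergence time* $T^*$ is the first time from which all states are zero-loss.

Let $T(n,m)$ be the largest value of $T^*$ over all instances and trajectories satisfying Assumptions 1–3. For $\varepsilon>0$, let $r=r(\varepsilon)$ be the unique positive solution of
$$r\log\Big(1+\frac r{p\varepsilon}\Big)=m\lambda, \tag{3}$$
and set $r(0)=0$.

### 4.1 Limits of Memory

We first show that convergence can take a constant fraction of $nm$ steps, however strong the memory.

**Proposition 1.** *For all $p>0$, $n\ge3$ and $m\ge7$, there is an instance of Example 1 and a trajectory satisfying Assumptions 1–3 with $T^*\ge2\lfloor m/7\rfloor(n-2)$.*

*Proof Sketch.* Only three negative users are active at any time. Seven blocks of services meet them in staggered orders, so that a service that has just retrained can always accept an active user it has not yet seen. ∎

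Without realizability, errors can persist forever.

**Proposition 2.** *Let $p>0$, let $\varepsilon\in(0,1)$ be rational, and let $K=\max\{m,\lceil m/r(\varepsilon)\rceil\}$. There is an instance of Example 1 in which some classifier has average loss $\varepsilon$, and a trajectory on which*
$$\frac1n\sum_{i,j}A^t_{ij}\ell_i(h_j^t)=(1-\varepsilon)\frac mK\qquad\text{for every }t.$$

*Proof Sketch.* To accept the positive users, a classifier must accept one of $K$ groups of negative users. Each service always picks the group it saw least recently. ∎

### 4.2 Characterizing Errors

Parts (a) and (c) of the next lemma are essentially due to Shekhtman and Dean. Part (b) is the additional structure behind the sharp bound.

**Lemma 3.** *Under Assumptions 1–3:*

*(a) Each user–service pair has at most one error.*

*(b) Let $t\ge1$, and let $t'$ be the first time from $t$ onward at which service $j$ has an error. If $(t',i,j)$ is an error, then user $i$ has an error with some service at every time in $[t,t']$.*

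*(c) A state is zero-loss if and only if it has no error.*

### 4.3 Convergence

Our first main result matches Proposition 1.

**Theorem 4.** *Under Assumptions 1–3, every trajectory has*
$$T^*\le\tfrac27nm+6n+10m .$$
*Consequently, $|T(n,m)-\frac27nm|\le10(n+m)$.*

*Proof Sketch.* Group each user's errors into runs of consecutive times. When a run starts, Lemma 3(b) forces every unfinished service to be waiting for an older run. Services met early in the new run must also return to an older one. These two demands limit how late a run can start, and a potential function turns that local limit into the global bound. ∎

The bound is smaller than $nm$ whenever $n,m\ge23$. For maximum-margin retraining, the dependence on $n$ can be removed.

**Proposition 5.** *Take $u(x,\theta)=\theta^\top\varphi(x)$ and the hinge loss $\max\{0,1-y\theta^\top\varphi(x)\}$, and break ties in (2) by minimum Euclidean norm. If $\|\varphi(x_i)\|\le R$ for all $i$ and some $\theta^*$ of norm at most $B$ has zero loss on all users, then $T^*\le2+2mR^2B^2$.*

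### 4.4 Beyond Realizability

We now drop Assumptions 1–3. The key fact is that frequent errors on one user give that user a large weight in memory. For $z\in[0,1]^T$ and $\gamma>0$, define
$$Q(z)=\sum_{0\le s<t<T}\rho^{t-s}z_sz_t,\qquad \kappa_\gamma=\log\Big(1+\frac1\gamma\Big)+\frac1{1+\gamma}.$$

**Lemma 6.** *For all such $z$ and $\gamma$,*
$$\kappa_\gamma\Big(\sum_tz_t-1\Big)\le\frac{Q(z)}{\gamma(1+\gamma)}+\lambda(T+2p).$$

To allow unbounded usages and losses, fix any scales $\bar A,\bar\ell>0$. Define the clipped total loss and the best loss in hindsight by
$$Z_T=\sum_{t<T}\sum_{i,j}\min\Big\{\frac{A^t_{ij}}{\bar A},1\Big\}\min\Big\{\frac{\ell_i(h^t_j)}{\bar\ell},1\Big\},\qquad
\Lambda_T=\frac1{\bar A\bar\ell}\sum_j\inf_{h\in\mathcal H}\sum_{t<T}\sum_iA^t_{ij}\ell_i(h).$$

**Theorem 7.** *Let the services follow (2) with any tie-breaking, and let the usages be any nonnegative sequence. If $\Lambda_T\le\varepsilon nT$, then*
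$$Z_T\le nm+n(T+2p)\,r(\varepsilon).$$

*Proof Sketch.* Apply Lemma 6 to every user–service pair. Optimality of retraining bounds the sum of the quadratic terms by $p\Lambda_T$. ∎

Suppose that losses and each user's total usage are at most one, and take $\bar A=\bar\ell=1$. Then nothing is clipped, and we may take $\varepsilon=\inf_h\frac1n\sum_i\ell_i(h)$. The long-run loss per user is therefore at most $r(\varepsilon)$. Proposition 2 attains $(1-\varepsilon)r$ when $r\le1$ and $m/r$ is an integer. For fixed $m$ and $p$, it attains $(1-o(1))r$ as $\varepsilon\to0$.

Applying $\frac{x}{1+x}\le\log(1+x)\le x$ to (3) gives
$$\sqrt{m\varepsilon p\lambda}\;\le\; r\;\le\;\sqrt{m\varepsilon}+m/p .$$
Hence $r\to\sqrt{m\varepsilon}$ as $p\to\infty$. For fixed $p$, in contrast, (3) gives $r\sim m\lambda/\log(1/\varepsilon)$ as $\varepsilon\to0$.

Under realizability, $\Lambda_T=0$ at all scales. Letting $\bar A,\bar\ell\to0$ shows that there are at most $nm$ errors in total. With Assumption 2(i), all but finitely many states are then zero-loss, which is the original convergence theorem.

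## 5 CONCLUSION & DISCUSSION

We have determined the leading term of the worst-case convergence time for strategic usage, and the asymptotic worst-case loss rate when realizability fails. The strength of memory plays no role in the first quantity but governs the second. With fixed memory, the worst-case loss vanishes only like $1/\log(1/\varepsilon)$.

Some gaps remain. We have not optimized the linear terms in Theorem 4, and Proposition 2 falls short of Theorem 7 by a factor $1-\varepsilon$ and a rounding. Proposition 1 uses dimension $n$ and unfavorable tie-breaking, so particular rules can be faster, as Proposition 5 shows. Finally, like the zero-loss criterion itself, our guarantees do not count positive users whom every service rejects.

## A Missing Proofs

### A.1 Slow Convergence and Oscillations

*Proof of Proposition 1.* Let $k=\lfloor m/7\rfloor$. Form seven blocks of $k$ services, and let any remaining services keep $\theta=0$. We first build a schedule in which users and times range over all integers.

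*Slot* $\sigma$ consists of the times $\sigma k,\dots,\sigma k+k-1$. The *window* of user $i$ consists of slots $2i,\dots,2i+5$. Let
$$(o_0,\dots,o_6)=(4,6,1,5,0,2,3).$$
For service $l\in\{0,\dots,k-1\}$ of block $\nu\in\{0,\dots,6\}$ and user $i$, put $o=o_{(i-\nu)\bmod7}$. This pair has one *appointment*. It is at time $(2i+o)k+l$ if $o\le5$, and at the last time of the window if $o=6$.

As $\nu$ varies, $o$ takes every value. So each user has an appointment at every time in its window, and at no other time.

A service in block $0$ has the following consecutive appointments.

| User | 0 | 2 | 1 | 4 | 3 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Slot of appointment | 4 | 5 | end of 7 | 8 | 11 | 12 | 15 | 18 |
| First slot of window | 0 | 4 | 2 | 8 | 6 | 10 | 12 | 14 |

The pattern repeats every 7 users and 14 slots, and block $\nu$ is its translate by $\nu$ users and $2\nu$ slots. The table shows that a service's appointments occur at distinct times. It also shows that each window opens no later than one step after the service's preceding appointment. Hence every time $t$ lies in the window of the user whom the service next meets at or after $t$.

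Now keep the times $0\le t<2k(n-2)$. Only the $n$ users $-2,\dots,n-3$ have windows meeting this range. Give them negative labels and distinct standard basis vectors $\mathbf e_i\in\mathbb R^n$ as features. Then $\theta=0$ has zero loss.

At time $t$, let each scheduled service deploy $\theta=\mathbf e_i$, where $i$ is the user it next meets at or after $t$. This classifier accepts only user $i$. A user outside its window is accepted nowhere and uses nothing. A user inside its window divides unit usage among the services with which it has an appointment at time $t$. These services accept it, so this is a best response.

A service changes its classifier only just after an error, and it then accepts only a user it has never seen. So (2) and stickiness hold. Every time in the range has an error, and any valid continuation proves the claim. ∎

*Proof of Proposition 2.* Choose $n$ so that $\varepsilon n$ and $(1-\varepsilon)n/K$ are integers. In $\mathbb R^K$, place $\varepsilon n$ positive users at the all-ones vector and a group of $(1-\varepsilon)n/K$ negative users at each basis vector. The classifier $\theta=0$ has average loss $\varepsilon$.

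Let service $j$ deploy $\theta=\mathbf e_{t+j}$ at time $t$, with indices modulo $K$. Let positive users divide their usage equally. Since $K\ge m$, the services accept different negative groups, which gives the stated loss.

It remains to verify (2). For $t\ge1$, consider the weights $pM^{t-1}$ at service $j$. By (1), the positive users have total weight $\frac{\varepsilon n}{m}p(1-\rho^t)$. For $1\le d\le K$, group $t+j-d$ has total weight
$$\frac{(1-\varepsilon)n}{K}\sum_{1\le l\le t,\ l\equiv d\ (\mathrm{mod}\ K)}\rho^l .$$
This is smallest for $d=K$, that is, for group $t+j$. Since $K\ge m/r$, equation (3) gives $\rho^{-K}-1\ge r/(p\varepsilon)$. The weight of group $t+j$ is therefore at most
$$\frac nK\cdot\frac{1-\rho^t}{\rho^{-K}-1}\le\frac{\varepsilon n}{m}\,p(1-\rho^t).$$
Every linear classifier either rejects the positive users or accepts some negative group. The classifier $\mathbf e_{t+j}$ errs only on the lightest of these $K+1$ sets, so it is a minimizer. ∎

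### A.2 Errors

*Proof of Lemma 3.* The minimum in (2) is zero, and a positive memory entry stays positive. Hence
$$A^t_{ij}>0\quad\Longrightarrow\quad\ell_i(h_j^s)=0\ \text{ for all }s>t. \tag{4}$$
This proves (a).

It also shows that *a positive user has no error after the first time it uses a service*. Indeed, that service has zero loss on the user from then on. Any service used later offers at least as much utility, so Assumption 2(ii) applies.

For (b), service $j$ has no error in $[t,t')$. By (4) and stickiness, its classifier is constant on $[t,t']$. User $i$ uses it at $t'$, so it offers $i$ positive utility throughout. Thus $i$ uses some service offering positive utility at each time in $[t,t']$. If $y_i=-1$, each such use is an error. If $y_i=+1$, the preceding paragraph forces $t'=t$.

For (c), a negative user who is offered positive utility uses a service offering positive utility, which is an error. So the second condition for zero loss follows from the first. ∎

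### A.3 Convergence

In this subsection we consider only errors at times $t\ge1$. If there are none, then $T^*\le1$.

A *run* is a maximal interval of consecutive times at which a given user has an error, together with that user's errors in the interval. Number the runs $1,\dots,E$ so that their start times satisfy $s_1\le\dots\le s_E$. Let $L_e$ be the number of errors in run $e$, and put $S_e=\sum_{g<e}L_g$. By Lemma 3(a), the errors in a run involve distinct services, a run lasts at most $m$ steps, and $S_e\le nm$.

A service is *live at $t$* if it has an error at time $t$ or later. Let $\mu(t)$ be the number of such services. Lemma 3(b) gives the following waiting property.

> **(W)** If a service is live at $t\ge1$, each of its earliest errors from $t$ onward belongs to a run in progress at $t$.

For a run $f$ and an integer $\tau\ge0$, let $v(f,\tau)$ be the number of times $t<\tau$ at which $f$ has an error with a service live at $\tau$. Define
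$$b_e=\max_{f\ge e,\ \tau\ge0}\Big[v(f,\tau)-\frac12\sum_{g\ge e,\ g\ne f,\ s_g\le\tau}L_g\Big].$$
Then $0\le b_e\le m$, where $\tau=0$ gives the lower bound. Reusing the maximizing pair $(f,\tau)$ gives
$$b_g\ge b_e-\tfrac12(S_e-S_g)\qquad\text{for }g\le e. \tag{5}$$
The next lemma shows that $b_e$ measures forced returns to older runs.

**Lemma 8.** *Suppose $s_e\ge2$. Let $C_e$ be the number of errors at times $\ge s_e-1$ that belong to runs $g<e$. Then $C_e\ge\mu(s_e-1)+b_e-\frac12$.*

*Proof.* Call the runs $g<e$, and their errors, *old*. Every run in progress at $s_e-1$ is old. By (W), each service live at $s_e-1$ contributes to $C_e$ one of its earliest errors from that time onward.

Let $(f,\tau)$ attain $b_e$, and put $X=\{g\ge e:g\ne f,\ s_g\le\tau\}$. For each time $t$ counted by $v(f,\tau)$, choose a service that has an error in $f$ at $t$ and is live at $\tau$. These services are distinct. Say that such a service *returns* if it has an old error after its time $t$. A returning service contributes a second error to $C_e$, since the one already counted occurred no later than $t$.

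Suppose $\xi$ of the chosen services do not return. Apply (W) to each of them at its time $t+1$ and at $\tau$. The resulting runs start by time $\tau$, are not old, and differ from $f$ by Lemma 3(a). So they lie in $X$.

The first application shows that runs in $X$ are in progress at $\xi$ distinct times $\le\tau$. They therefore contain at least $\xi-1$ errors before $\tau$. The second shows that they contain at least $\xi$ errors from $\tau$ onward. Thus $\sum_{g\in X}L_g\ge2\xi-1$, and the number of returning services is $v(f,\tau)-\xi\ge b_e-\frac12$. ∎

*Proof of Theorem 4.*

**Constants.** Let $\beta\in(0.43,0.431)$ solve $\beta^3-2\beta^2+3\beta=1$. Set
$$\alpha=\frac\beta{1+\beta}\in(0.3,0.302),\qquad(w_1,w_2,w_3)=(1+\beta,\ 1-\beta^2,\ 1+\beta^3).$$
Substitution gives
$$(1-\alpha)w_1=\alpha w_1+(1-\alpha)w_2=\alpha w_2+(1-\alpha)w_3=\alpha(w_1+w_2+w_3)=1 \tag{6}$$
and $3w_1+2w_2+w_3=7$. Put $c_k=1-\frac27(w_1+\dots+w_k)$, so that $c_3=1-\frac2{7\alpha}$. Then
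$$c_1+c_2+c_3=1,\qquad c_k>0,\qquad c_3<\tfrac1{12},\qquad1-\alpha w_3>\tfrac23,\qquad\tfrac27-\tfrac\alpha2>\tfrac18. \tag{7}$$

**The potential.** Fix a service $j^*$ that has an error at the last error time. Place one token at the time of each service's last error, and one at each time at which $j^*$ has an error. There are at most $n+m$ tokens. Let $D_e$ count the tokens at times $\le s_e-2$, and define
$$\Psi_e=s_e+\alpha b_e-\tfrac27S_e-6D_e .$$
We claim that $\Psi_e\le(1+\alpha)m+1$ for every $e$. Given the claim, Lemma 3(c) yields
$$T^*\le s_E+m\le\tfrac27nm+6(n+m)+(2+\alpha)m+1\le\tfrac27nm+6n+10m .$$
The two-sided estimate then follows from Proposition 1. Its lower half is trivial if $n<3$ or $m<7$.

**A first violation.** Suppose that $e$ is the first run violating the claim, and write $s=s_e$ and $b=b_e$. Then $\Psi_e\ge\Psi_g$ for all $g\le e$. Also $s\ge m+2$, since $\Psi_e\le s+\alpha m$.

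Let $e_1<\dots<e_d$ be the runs before $e$ that have an error at some time $\ge s-1$. Since $j^*$ is live at $s-1$, (W) gives $d\ge1$. A run starting at time $1$ ends by time $m<s-1$, so $s_{e_1}\ge2$.

Let $\Delta=D_e-D_{e_1}$, the number of tokens in $[s_{e_1}-1,s-2]$. By (W), an earliest error of $j^*$ from $s_{e_1}-1$ onward belongs to a run that starts before $e_1$. By the choice of $e_1$, this error occurs by time $s-2$. Hence $\Delta\ge1$.

Put $N_k=L_{e_k}$ for $k\le d$. For $k>d$, put $e_k=e$ and $N_k=0$. Define
$$a_k=s-s_{e_k},\qquad P_k=S_e-S_{e_k},\qquad G_k=P_k-P_{k+1}-N_k .$$
Here $G_k\ge0$ is the number of errors in the runs strictly between $e_k$ and $e_{k+1}$.

**Four estimates.** First, for $k\le d$, every service in run $e_k$ is either live at $s-1$ or has its last error in $[s_{e_1},s-2]$. So, for all $k$,
$$N_k\le\mu(s-1)+\Delta. \tag{8}$$

Second, for $k\le d$, run $e_k$ has at least $a_k-1$ errors before time $s-1$. The runs $e_4,\dots,e_d$ have at most $P_4$ errors in total. Thus
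$$C_e\le\sum_{k=1}^3(N_k-a_k)+P_4-a_4+4. \tag{9}$$

Third, $\Psi_e\ge\Psi_{e_4}$ and (5) give $a_4\ge(\frac27-\frac\alpha2)P_4\ge P_4/8$. By (7),
$$c_3P_4\le(1-\alpha w_3)a_4. \tag{10}$$

Fourth, for $k\le d$, we bound $b_{e_k}$ by taking $f=e_k$ and $\tau=s_{e_{k+1}}-1$. Run $e_k$ has an error at every time in $[s_{e_k},\tau-1]$, and there are at least $a_k-a_{k+1}-1$ such times. A time is omitted from $v(f,\tau)$ only if a service met then has its last error in that interval. This happens at most $\Delta$ times. The penalized runs all lie strictly between $e_k$ and $e_{k+1}$. Since $\Delta\ge1$,
$$b_{e_k}\ge a_k-a_{k+1}-2\Delta-G_k/2 .$$
The inequality $\Psi_e\ge\Psi_{e_k}$ reads $a_k+\alpha b\ge\alpha b_{e_k}+\frac27P_k+6(D_e-D_{e_k})$. For $k\le3$, substitute the bound on $b_{e_k}$, and use $P_k\ge G_k+N_k+\dots+N_3+P_4$ and $\frac27>\frac\alpha2$. This gives
$$(1-\alpha)a_k+\alpha a_{k+1}+\alpha b\ \ge\ \tfrac27(N_k+\dots+N_3+P_4)-2\alpha\Delta+6\Delta\,\mathbf 1\{k=1\}. \tag{11}$$
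Inequality (11) also holds when $d<k\le3$, because its right side is then negative.

**The contradiction.** Multiply (11) by $w_k$ and sum over $k=1,2,3$. By (6),
$$a_1+a_2+a_3+\alpha w_3a_4+b\ \ge\ \sum_{k=1}^3(1-c_k)N_k+(1-c_3)P_4+(6w_1-2)\Delta .$$
Combine this with (9), and then apply (7), (8) and (10):
$$\begin{aligned}C_e-b&\le\sum_{k=1}^3c_kN_k+c_3P_4-(1-\alpha w_3)a_4+4-(6w_1-2)\Delta\\&\le\mu(s-1)+4-(6w_1-3)\Delta .\end{aligned}$$
Since $6w_1>8$ and $\Delta\ge1$, the right side is less than $\mu(s-1)-1$. This contradicts Lemma 8 and proves the claim. ∎

*Proof of Proposition 5.* For $t\ge1$, the vector $\theta_j^t$ is the minimum-norm point among those with zero loss on all users seen by $j$ before time $t$. These sets are closed, convex and decreasing in $t$, and they contain $\theta^*$. Hence the update is sticky, $\|\theta_j^t\|\le B$, and the projection inequality gives
$$\|\theta_j^t\|^2-\|\theta_j^s\|^2\ge\|\theta_j^t-\theta_j^s\|^2\qquad\text{for }1\le s\le t.$$
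Assumptions 1 and 2 also hold.

Consider an error $(t,i,j)$ with $t\ge2$. If $y_i=-1$, the user's utility at $j$ is positive at time $t$ and at most $-1$ at time $t+1$. If $y_i=+1$, the user has used no service before $t$, by the proof of Lemma 3. Its utility at $j$ is then at most $0$ at time $t-1$ and at least $1$ at time $t+1$. In both cases,
$$\|\theta_j^{t+1}\|^2-\|\theta_j^{t-1}\|^2\ge1/R^2 .$$
These differences are nonnegative for all $t\ge2$ and sum to at most $2B^2$. So each service has errors at no more than $2R^2B^2$ times $t\ge2$. By Lemma 3(b), the error times $t\ge1$ form an initial interval, and the bound follows. ∎

### A.4 Beyond Realizability

*Proof of Lemma 6.* Both sides are affine in each coordinate of $z$, so it suffices to treat $z\in\{0,1\}^T$. The case $z=0$ is trivial. Otherwise, let the ones occur at times $t_0<\dots<t_N$, and put $g_k=\sum_{l<k}\rho^{t_k-t_l}$. Then
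$$g_0=0,\qquad g_k=(1+g_{k-1})\rho^{t_k-t_{k-1}},\qquad Q(z)=\sum_{k=1}^Ng_k .$$

Let $\sigma(y)=\frac{2\gamma+1-y}{\gamma(1+\gamma)}$ be the secant of $1/y$ through $y=\gamma$ and $y=\gamma+1$. For $y>0$, it exceeds $1/y$ exactly on $(\gamma,\gamma+1)$. Define
$$\Phi(x)=\int_1^x\min\{1/y,\sigma(y)\}\,dy\qquad(x>0).$$
For every $g>0$,
$$\Phi(g+1)-\Phi(g)\ge\int_g^{g+1}\sigma(y)\,dy-\int_\gamma^{\gamma+1}\Big(\sigma(y)-\frac1y\Big)dy=\kappa_\gamma-\frac g{\gamma(1+\gamma)} .$$
Since $\Phi'(y)\le1/y$, we have $\Phi(1+g_{k-1})-\Phi(g_k)\le\lambda(t_k-t_{k-1})$. For $x\ge1$, we also have $\Phi(x)\le\int_1^{2\gamma+1}\sigma(y)\,dy=\frac{2\gamma}{1+\gamma}\le2$. Using $\Phi(1)=0$,
$$\begin{aligned}N\kappa_\gamma-\frac{Q(z)}{\gamma(1+\gamma)}&\le\sum_{k=1}^N\big[\Phi(1+g_k)-\Phi(g_k)\big]\\&=\Phi(1+g_N)+\sum_{k=1}^N\big[\Phi(1+g_{k-1})-\Phi(g_k)\big]\le2+\lambda(T-1).\end{aligned}$$
Finally, convexity gives $\lambda=\int_p^{p+1}dy/y\ge2/(2p+1)$. Hence $2+\lambda(T-1)\le\lambda(T+2p)$. ∎

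*Proof of Theorem 7.* Let $z^{ij}_t\in[0,1]$ be the $(t,i,j)$ summand of $Z_T$. For $s<t$,
$$z_s^{ij}z_t^{ij}\le\frac{A_{ij}^s\,\ell_i(h_j^t)}{\bar A\bar\ell}.$$
Fix a service $j$ and any $h\in\mathcal H$. Using (1), then (2), and then $\sum_{t<T}M^{t-1}_{ij}\le\sum_{t<T}A^t_{ij}$, we obtain
$$\bar A\bar\ell\sum_iQ(z^{ij})\le p\sum_{t<T}\sum_iM^{t-1}_{ij}\ell_i(h_j^t)\le p\sum_{t<T}\sum_iM^{t-1}_{ij}\ell_i(h)\le p\sum_{t<T}\sum_iA^t_{ij}\ell_i(h).$$
Taking the infimum over $h$ and summing over $j$ gives $\sum_{i,j}Q(z^{ij})\le p\Lambda_T\le p\varepsilon nT$.

Now sum Lemma 6 over all $nm$ pairs. For every $\gamma>0$,
$$\kappa_\gamma(Z_T-nm)\le n(T+2p)\Big[\frac{p\varepsilon}{\gamma(1+\gamma)}+m\lambda\Big].$$
If $\varepsilon>0$, choose $\gamma=p\varepsilon/r$. By (3), the bracket equals $\frac r{1+\gamma}+r\log(1+\frac1\gamma)=r\kappa_\gamma$, which proves the bound. If $\varepsilon=0$, let $\gamma\to0$. Then $\kappa_\gamma\to\infty$, so $Z_T\le nm$. ∎
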